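# The Size of a Competitive Linear Regression Rule

Claude

*Autonomous unpublished manuscript*

## Abstract

In on-line linear regression with $n$ attributes and responses in $[-1,1]$, the Aggregating Algorithm loses at most about $n\ln T$ more than the best linear function over $T$ trials. For truncated ridge regression the bound is $4n\ln T$. The first predicts by a rule with $n(n+3)/2$ parameters, the second by a rule with only $n$. We find the optimal constant for every number $m\ge n$ of parameters: it is $4n-3k$, where $k\le n$ is the largest integer with $n+k(k+1)/2\le m$. Thus both classical procedures are optimal for their size, and the Aggregating Algorithm cannot spare a single parameter. We also show that a deterministic algorithm making $s$ arithmetic operations per prediction has constant at least $4n-6\sqrt s-3$, however much it computes between trials.

## 1 INTRODUCTION

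A competitive analysis of a regression algorithm compares its total square loss $L_T$ over $T$ trials with the loss $L_T^*$ of the best linear function chosen in hindsight. Suppose that the responses, the $L_\infty$ norm of the signals $x_t\in\mathbb R^n$ and the $L_2$ norm of the weights are bounded by 1. Vovk [11] showed that the Aggregating Algorithm (AA), known in this setting as the Vovk–Azoury–Warmuth forecaster, guarantees

$$L_T\le L_T^*+c\ln T+O(1) \tag{1}$$

with $c=n$, and that no smaller $c$ is possible. Ridge regression with truncated predictions satisfies (1) with $c=4n$ (Azoury and Warmuth [1]; see also [12, 13]).

Two remarks in [11] lead to our question. One is that the AA is "transductive": its prediction is a non-linear function of the current signal, though a general rule can be extracted from it. The other is that good bounds appear to be paid for in computation. The extracted rule is

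$$x\mapsto\frac{w\cdot x}{1+x'A^{-1}x},$$

where $w$ is the ridge estimate and $A$ is the regularized Gram matrix of the past signals. Almost all of its parameters, and almost all of the work of evaluating it, are in a denominator that is usually very close to 1. How much of this rule is needed?

We answer this exactly. If the rules come from a semialgebraic (more generally, o-minimal) class with $m\ge n$ real parameters, then the best constant in (1), over all such classes, is

$$c=4n-3k,\qquad k=\max\Bigl\{j\le n:\ n+\frac{j(j+1)}2\le m\Bigr\}. \tag{2}$$

The lower bound does not restrict how the parameters are computed from the past. Its proof also shows, with no complexity-theoretic assumption, that any constant below $(4-\epsilon)n$ requires $\Omega(n^2)$ arithmetic operations per prediction from a deterministic algorithm.

The closest earlier results distinguish predictors inside the comparison class from those outside it. For the log loss and one-parameter exponential families, Grünwald and Kotłowski [5] showed that in-model predictors generally miss the optimal constant, while a slight departure from the model attains it. For batch linear regression, Vaškevičius and Zhivotovskiy [10] separated constrained least squares from non-linear predictors. We borrow from them the idea of making large residuals coincide with large leverages. Neither paper restricts the size of a rule once it leaves the model.

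Quadratic lower bounds on memory are known for other tasks, such as high-precision estimation from a stream (Sharan et al. [8]) and exact updating of ridge regression (Jenkinson Alvarez [6]). They concern what must be remembered in order to go on learning, whereas our Learner may remember everything. Counting parameters to bound computation after free preprocessing goes back to Motzkin and Belaga (see [2, Chapter 5]). There a given function must be computed exactly; here Learner may compute any function that predicts well.

## 2 ALGORITHM

A deterministic strategy in the protocol of [11] determines, before each trial, what it would predict for each signal. So that protocol can be written as follows:

> FOR $t=1,2,\ldots$
> > Learner chooses a rule $r_t:\mathbb R^n\to\mathbb R$
> >
> > Nature chooses $x_t\in\mathbb R^n$ and $y_t\in[-Y,Y]$
> >
> > Learner suffers loss $(y_t-r_t(x_t))^2$
>
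> END FOR.

Nature sees $r_t$. Except in Theorem 4, Learner is deterministic. We measure the size of his rules in two ways.

**Parameters.** Fix an o-minimal expansion of the real field [3], and call the sets and functions definable in it *tame*. The reader may take "tame" to mean semialgebraic; the general notion also admits formulas with $\exp$ and $\ln$. A *class with $m$ parameters* is a set of rules $\{r_\theta:\theta\in\Theta\}$, where $\Theta$ is tame, $\dim\Theta\le m$, and $(\theta,x)\mapsto r_\theta(x)$ is tame. The class is the same at all trials, and continuity is not required. Some tameness is needed, since otherwise the digits of one real number could encode any number of parameters.

**Operations.** A rule has *cost at most $s$* if it is computed by a tree of depth at most $s$ in which each node either performs one of $+,-,\times,/,\sqrt{\ }$ or branches two ways on a comparison. The operands at a node are coordinates of $x$, earlier results, and at most one real constant. Each leaf outputs one of the results. Learner may build a new tree, with arbitrary constants, for every trial.

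Our algorithm depends on $a>0$ and $k\in\{0,\ldots,n\}$. Let $\bar x$ consist of the first $k$ coordinates of $x$, let $\bar A$ be the upper left $k\times k$ block of $A$, and let $[\,\cdot\,]_Y$ denote truncation to $[-Y,Y]$. A prime denotes transposition.

> $A:=aI;\ w:=0$
>
> FOR TRIAL $t=1,2,\ldots$:
> > output the rule $r_t(x):=\Bigl[\dfrac{w\cdot x}{1+\bar x'\bar A^{-1}\bar x}\Bigr]_Y$
> >
> > read $x_t$ and $y_t$
> >
> > $A:=A+x_tx_t'$
> >
> > $w:=w+(y_t-w\cdot x_t)A^{-1}x_t$
>
> END FOR.

For $k=0$ this is truncated ridge regression, and for $k=n$ it is the truncated AA. Its rules form a class with $n+k(k+1)/2$ parameters and have cost $2n+k^2+O(k+1)$. The update between trials takes $O(n^2)$ operations for every $k$.

## 3 BOUNDS

All proofs are in the Appendix. We write $\|\cdot\|$ for the Euclidean norm and

$$L_T(w):=\sum_{t=1}^T(y_t-w\cdot x_t)^2,\qquad L_T(\text{Learner}):=\sum_{t=1}^T(y_t-r_t(x_t))^2 .$$

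**Theorem 1** *Let $A_T:=aI+\sum_{t\le T}x_tx_t'$. The algorithm of Section 2 guarantees*

$$L_T(\text{Learner})\le\inf_w\bigl(L_T(w)+a\|w\|^2\bigr)+Y^2\Bigl(4\ln\det\frac{A_T}a-3\ln\det\frac{\bar A_T}a\Bigr).$$

*If $\|x_t\|_\infty\le X$ for all $t$, the last term is at most $(4n-3k)Y^2\ln(TX^2/a+1)$.*

Our main result says that no class of rules improves this constant until it has as many parameters as the algorithm with $k+1$ in place of $k$.

**Theorem 2** *Let $0\le k\le n$, and let $\mathcal R$ be a class with $m$ parameters. If $k<n$, assume that*

$$m<n+\frac{(k+1)(k+2)}2 .$$

*For every $\epsilon>0$ there are a constant $C$ and a stochastic strategy for Nature, with $\|x_t\|_\infty\le1$ and $|y_t|\le Y$, such that every strategy for Learner that uses rules from $\mathcal R$ satisfies*

$$\mathbf E\Bigl(L_T(\text{Learner})-\inf_{\|w\|\le Y}L_T(w)\Bigr)\ge(4n-3k-\epsilon)Y^2\ln T-C,\qquad\forall T. \tag{3}$$

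*If $m<n$, Nature can make the left-hand side grow linearly in $T$.*

Theorems 1 and 2 together give (2). The case $k=n$ holds for the set of all rules and recovers the lower bound of [11].

A tree of small depth can contain exponentially many constants, so Theorem 2 does not by itself bound the cost of a rule. The same method, however, does.

**Theorem 3** *Let $1\le k\le n$ and $4s<k(k+3)$. Then Nature can also ensure (3) when $\mathcal R$ is the set of all rules of cost at most $s$.*

Taking $k=\lceil2\sqrt s\,\rceil$ (or using the bound $n$ if this exceeds $n$), we see that rules of cost $s$ have constant at least $4n-6\sqrt s-3$. In view of Theorem 1, for large $n$ and $3n\le s\le n^2$ the optimal constant is $4n-\Theta(\sqrt s)$.

## 4 COMPARISONS

For $n\ge4$, the two ends of (2) look as follows.

| Number of parameters | Optimal constant |
|---|---|
| fewer than $n$ | $\infty$ |
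| $n$ (ridge regression) | $4n$ |
| $n+1$, $n+2$ | $4n-3$ |
| $n+3$, $n+4$, $n+5$ | $4n-6$ |
| $\vdots$ | $\vdots$ |
| $n(n+3)/2-1$ | $n+3$ |
| $n(n+3)/2$ (the AA) or more | $n$ |

In [11] a factor of 4 between the losses of ridge regression and the AA is exhibited on rapidly growing signals. Theorem 2 shows that, on bounded signals, every class with $n$ parameters pays a factor of 4 in the constant. By Theorem 3, every deterministic algorithm that predicts in $O(n)$ operations pays $4-O(n^{-1/2})$.

Nature's strategy in these theorems reacts to the current rule. The next result shows that this is essential. It estimates the AA's denominator by one random projection, a standard device for computing leverages (see, e.g., [9]).

**Theorem 4** *In the algorithm of Section 2, replace the rule by*

$$r_t(x):=\Bigl[\frac{w\cdot x}{1+(\xi_t\cdot x)^2}\Bigr]_Y,$$

*where $\xi_t$ is drawn from $N(0,A^{-1})$ and hidden from Nature until the trial ends. If $\|x_t\|_\infty\le X$ for all $t$, then*

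$$\mathbf E\Bigl(L_T(\text{Learner})-\inf_w\bigl(L_T(w)+a\|w\|^2\bigr)\Bigr)\le nY^2\ln T+O(1).$$

These rules have $2n$ parameters. Their optimal constant is therefore at least $4n-O(\sqrt n)$ under perfect information, but at most $n$ against any stochastic mechanism that ignores Learner's moves. The close agreement between adversarial and average-case bounds found by Freund [4] and in [11] does not survive a limit on the size of the rule.

## 5 CONCLUSION

In the perfect-information protocol, the trade-off between bounds and computation suspected in [11] does exist. In terms of parameters it is given exactly by (2).

Three things remain open. In terms of operations, we know the possible saving over $4n$ only up to a constant factor. The constant $C$ in (3) depends on the class, and our proof gives no estimate of it. Finally, Theorem 1 economizes only on prediction, and we do not know whether its bound can be attained with equally cheap updates.

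## APPENDIX: PROOFS

Dividing the responses, weights and rules by $Y$ changes none of the dimension counts below, so we take $Y=1$.

### A Proofs of Theorems 1 and 4

Given $w_0$ and a positive definite $A_0$, put

$$A_t:=A_{t-1}+x_tx_t',\qquad w_t:=w_{t-1}+(y_t-w_{t-1}\cdot x_t)A_t^{-1}x_t,\qquad h_t:=x_t'A_t^{-1}x_t. \tag{4}$$

We use the known identities (see [1, 13])

$$1-h_t=\frac1{1+x_t'A_{t-1}^{-1}x_t}=\frac{\det A_{t-1}}{\det A_t}, \tag{5}$$

$$\min_w\bigl(L_T(w)+(w-w_0)'A_0(w-w_0)\bigr)=\sum_{t=1}^T(1-h_t)(y_t-w_{t-1}\cdot x_t)^2, \tag{6}$$

where the minimum is attained at $w_T$. In this subsection $w_0=0$ and $A_0=aI$.

**Lemma 1** *Let $|y|\le1$ and $\gamma\in\mathbb R$. Let $\hat g\in[0,1)$ be a random variable with mean $g\le h<1$, and define $f\in[0,1)$ by $1-h=(1-g)(1-f)$. Then*

$$\ell:=\mathbf E\bigl(y-[(1-\hat g)\gamma]_1\bigr)^2\le(1-h)(y-\gamma)^2+g+4f.$$

*Proof.* By convexity, $(y-(1-\hat g)\gamma)^2\le(1-\hat g)(y-\gamma)^2+\hat gy^2$. Truncation does not increase the loss, so $\ell\le(1-g)(y-\gamma)^2+g$. It also ensures $\ell\le4$. Average these two bounds with weights $1-f$ and $f$. ∎

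For Theorem 1, take the constant $\hat g=g_t:=\bar x_t'\bar A_t^{-1}\bar x_t$. By (5) for the first $k$ coordinates, the prediction is $[(1-g_t)w_{t-1}\cdot x_t]_1$. The formula $x'A^{-1}x=\max_v(2v\cdot x-v'Av)$ shows that $g_t\le h_t$. Moreover,

$$g_t+4f_t\le-\ln(1-g_t)-4\ln(1-f_t)=-4\ln(1-h_t)+3\ln(1-g_t).$$

Summing Lemma 1 over $t$ and using (5) and (6) gives the first claim. The second follows from the Fischer and Hadamard inequalities, $\det A\le\det\bar A\prod_{i>k}A_{ii}$ and $\det\bar A\le\prod_{i\le k}A_{ii}$.

For Theorem 4, condition on the past and on $(x_t,y_t)$. Take $\hat g=U/(1+U)$, where $U:=(\xi_t\cdot x_t)^2$. With $v:=x_t'A_{t-1}^{-1}x_t$ we have $\mathbf EU=v$ and $\mathbf EU^2=3v^2$. The Cauchy–Schwarz and Jensen inequalities give

$$\frac v{1+3v}\le g\le\frac v{1+v}=h_t,\qquad\text{so}\qquad f\le\frac{2v^2}{(1+v)(1+2v)}\le2h_t^2 .$$

The expectation in Theorem 4 is thus at most $\mathbf E\sum_t(h_t+8h_t^2)$. Deleting trials can only increase the remaining $h_t$. So by (5), any $i$ of the $h_t$ sum to at most $n\ln(iX^2/a+1)$. This bounds $\sum_th_t$. It also shows that the $i$th largest $h_t$ is at most $(n/i)\ln(iX^2/a+1)$, whence $\sum_th_t^2=O(1)$. ∎

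### B One trial

The lower bounds have three steps. We first show that a rule can withstand Nature only if it contains a rough picture of $k+1$ dimensions of the form $x'A^{-1}x$. We then show that Nature can keep $A$ nearly proportional to any matrix she chooses. Finally, we count the parameters needed to have such a picture for every matrix.

**Definition** Fix a constant $K\ge1$ and a non-empty open cone $\Gamma\subseteq\mathbb R^n$. A set $Z\subseteq\mathbb R^n$ *$j$-fits* a positive semidefinite quadratic form $q$ if there are a quadratic form $H$ and a $j$-dimensional subspace $V$ (the *witnesses*) such that

$$\Gamma\cap\{q<1\}\subseteq Z\subseteq\{H\le K\},\qquad|H|\le Kq\ \text{ on }\mathbb R^n,\qquad H\ge q\ \text{ on }V.$$

The form $H$ may be indefinite. If $Z$ $j$-fits $q$, then so does its closure, and $\lambda Z$ $j$-fits $q/\lambda^2$ for every $\lambda>0$.

Fix $\delta\in(0,1/10)$, let $e_1,\ldots,e_n$ be the standard basis, and put

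$$c:=(4n-3k)(1-7\delta),\qquad K:=4n/\delta^2,$$

$$W:=\{w:\|w-(1-2\delta)e_1\|<\delta/2\},\qquad D:=\{x:x\cdot e_1=1,\ \|x-e_1\|<1\}.$$

Let $\Gamma$ be the set of positive multiples of points of $D$. For $w\in W$ and $x\in D$ we have $\|w\|<1$, $\|x\|_\infty\le1$ and $1-3\delta<w\cdot x<1-\delta$.

Given a rule $r$, measure its non-linearity by

$$N(x):=r(\delta x)/\delta-r(x),\qquad x\in D,$$

and extend $N$ to $\Gamma$ by $N(\lambda x):=\lambda^2N(x)$. Define

$$Z(r):=\{x\in\Gamma:N(x)\le4n/\delta\},\qquad\omega(r):=\bigl(r(\delta e_1),\ldots,r(\delta e_n)\bigr)/\delta .$$

**Lemma 2** *Let $r$ be a rule, $w\in W$ and $\tau>0$. Let $\Sigma$ be positive definite with $\operatorname{tr}\Sigma\le\delta^2$, and put $Q(x):=x'\Sigma^{-1}x/\tau$. At least one of the following holds.*

*(i) There is a finitely supported distribution of $(x,y)\in[-1,1]^n\times[-1,1]$ such that $\mathbf E(y-w\cdot x)x=0$, $\mathbf Exx'=\Sigma$, and*

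$$\mathbf E\bigl((y-r(x))^2-(1-Q(x))(y-w\cdot x)^2\bigr)\ge c/\tau. \tag{7}$$

*(ii) $Z(r)$ $(k+1)$-fits $Q$, and $\|\omega(r)-w\|^2\le4n\operatorname{tr}(\Sigma^{-1})/\tau$.*

*Proof.* A *move* is a finitely supported non-negative measure $\mu$ on the pairs with $\|x\|_\infty\le1$, $\|x\|\ge\delta$ and $y=\pm1$, such that $\int(y-w\cdot x)x\,d\mu=0$. Its *design* is $\int xx'\,d\mu$. Its *gain* is the integral of the expression in (7). With $e(x):=r(x)-w\cdot x$, that expression equals

$$e(x)^2-2(y-w\cdot x)e(x)+(y-w\cdot x)^2Q(x).$$

We use three kinds of moves. In each, $\gamma:=w\cdot x$. Note that $e(\delta x)/\delta-e(x)=N(x)$ on $D$.

* (a) For $\|x\|=\delta$, put weights $(1\pm\gamma)/2$ on $(x,\pm1)$. The design is $xx'$, and the gain is $e(x)^2+(1-\gamma^2)Q(x)$.
* (b) For $x\in D$, put weight 1 on $(x,-1)$ and weight $\frac{1+\gamma}{\delta(1-\delta\gamma)}$ on $(\delta x,1)$. The design is $\beta xx'$ with $1\le\beta\le1+3\delta$. The gain is at least $(1+\gamma)^2Q(x)-2(1+\gamma)N(x)$.
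* (c) For $x\in D$, put weight 1 on $(x,1)$ and weight $\frac{1-\gamma}{\delta(1+\delta\gamma)}$ on $(\delta x,-1)$. The design is $\beta xx'$ with $1\le\beta\le2$. The gain is at least $2(1-\gamma)N(x)$.

For positive semidefinite $S$, let $F(S)$ be the supremum of the gains of moves with design $S$. Then $F$ is superadditive and positively homogeneous, and $F\ge0$ by (a). A move with design $\Sigma$ has mass at most $\operatorname{tr}\Sigma/\delta^2\le1$. Putting the remaining mass on $(0,0)$ turns it into a distribution without lowering the gain.

Suppose that (i) fails, so that $F(\Sigma)\le c/\tau$. Since $\Sigma-\lambda S$ is positive semidefinite for small $\lambda>0$, superadditivity shows that every $F(S)$ is finite. So the concave function $F$ has a supergradient $G$ at the interior point $\Sigma$. By homogeneity, $F(S)\le\operatorname{tr}(GS)$ for all $S$, with equality at $\Sigma$. Write $G(x):=x'Gx$.

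Let $g_1\le\cdots\le g_n$ be the eigenvalues of the form $G$ relative to $Q$. Their sum is $\tau\operatorname{tr}(G\Sigma)\le c$, and (a) gives $g_1\ge1-\delta^2>1-7\delta$. Hence $0\le G\le4nQ$. Since $c=(k+4(n-k))(1-7\delta)$, it also follows that $k<n$ and $g_{k+1}\le4(1-7\delta)$. Let $V$ be spanned by the first $k+1$ eigenvectors, and put

$$H:=\frac{4(1-6\delta)Q-G}{4\delta}.$$

Then $H\ge Q$ on $V$, and $|H|\le(n/\delta)Q\le KQ$ everywhere.

Move (c) gives $N\le G/\delta\le(4n/\delta)Q$ on $D$, and hence on $\Gamma$. Thus $\Gamma\cap\{Q<1\}\subseteq Z(r)$.

Since $(2-3\delta)^2/(1+3\delta)\ge4(1-6\delta)$, move (b) gives

$$G\ge4(1-6\delta)Q-4\max(N,0)$$

on $D$, and hence on $\Gamma$. Thus $H\le\max(N,0)/\delta\le K$ on $Z(r)$, and $Z(r)$ $(k+1)$-fits $Q$.

Finally, move (a) at $x=\delta e_i$ gives $(\omega(r)_i-w_i)^2\le G(e_i)\le4nQ(e_i)$. Summing over $i$ completes (ii). ∎

### C Nature's strategy

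Let $w_0\in W$ and let $\Sigma$ be positive definite. Call $(w_0,\Sigma)$ a *blind spot* of $\mathcal R$ if, for some $\eta>0$, none of the sets

$$\lambda Z(r),\qquad r\in\mathcal R,\quad\|\omega(r)-w_0\|\le2\eta,\quad0<\lambda\le\eta,$$

$(k+1)$-fits the form $x'\Sigma^{-1}x$.

**Lemma 3** *If $\mathcal R$ has a blind spot, Nature can make the left-hand side of (3) at least $\frac{1-\delta}{1+\delta}\,c\ln T-C$ for all $T$.*

*Proof.* Multiplying $\Sigma$ by a positive number preserves the property, possibly with a smaller $\eta$. So we may assume that $\operatorname{tr}\Sigma\le\delta^2$ and that the closed ball of radius $2\eta$ about $w_0$ lies in $W$. For large enough $\tau_0$, alternative (ii) of Lemma 2 is then impossible whenever $r\in\mathcal R$, $\|w-w_0\|\le\eta$ and $\tau\ge\tau_0$: take $\lambda=\tau^{-1/2}$.

Put $\tau_t:=\tau_0+t$ and $\rho:=\delta\lambda_{\min}(\Sigma)/2$. Nature runs the recursion (4), starting from $w_0$ and $A_0:=\tau_0\Sigma$. Call trial $t$ *active* if, for all $i<t$,

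$$\|w_i-w_0\|\le\eta\qquad\text{and}\qquad\|A_i-\tau_i\Sigma\|_{\rm op}\le\rho\tau_i .$$

In an active trial, Nature draws $(x_t,y_t)$ from the distribution of Lemma 2(i) for $r=r_t$, $w=w_{t-1}$ and $\tau=(1+\delta)\tau_t$. In other trials she plays $(0,0)$.

The constants in $O(\cdot)$ below depend neither on $\tau_0$ nor on Learner. For large $\tau_0$, every outcome of an active trial satisfies

$$(1-\delta)\tau_t\Sigma\preceq A_t\preceq(1+\delta)\tau_t\Sigma. \tag{8}$$

In particular $h_t=O(1/\tau_t)$. Since $A_t^{-1}x_t=(1-h_t)A_{t-1}^{-1}x_t$,

$$w_t-w_{t-1}=(y_t-w_{t-1}\cdot x_t)A_{t-1}^{-1}x_t+O(\tau_t^{-2}).$$

The first term is a martingale difference of size $O(1/\tau_t)$, and the remainders sum to $O(1/\tau_0)$. By Doob's inequality, the probability that $\|w_t-w_0\|$ ever exceeds $\eta$ is $O(1/\tau_0)$.

The matrices $x_tx_t'-\Sigma$ in active trials are bounded martingale differences. By Azuma's inequality, the probability that the condition on $A_t$ fails at the end of some active trial is at most $\sum_t2n^2e^{-\alpha\tau_t}$, for some $\alpha>0$ independent of $\tau_0$.

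So for large $\tau_0$, all trials are active with probability at least $1-\delta$. Also, $w_t$ moves only in active trials, and by $O(1/\tau_0)$ at a time, so it always stays in $W$.

Because $\|w_T\|<1$, identity (6) gives

$$L_T(\text{Learner})-\inf_{\|w\|\le1}L_T(w)\ge\sum_{t=1}^T\Bigl((y_t-r_t(x_t))^2-(1-h_t)(y_t-w_{t-1}\cdot x_t)^2\Bigr).$$

Inactive trials contribute non-negative terms. In an active trial, (8) gives $h_t\ge Q(x_t)$, so by (7) the conditional expectation of the term is at least $c/((1+\delta)\tau_t)$. Summing over $t$ proves the lemma. ∎

### D Counting dimensions

We use the following standard facts about tame sets [3], with the convention $\dim\emptyset=-\infty$.

* Sets defined from tame sets by first-order formulas are tame, and tame selections exist.
* A tame subset of $\mathbb R$ is a finite union of points and intervals.
* If all fibres of a tame surjection have dimension at most (at least) $e$, then the domain has dimension at most (at least) $e$ plus that of the image.
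* For non-empty tame $E$, $\dim(\operatorname{cl}E\setminus E)<\dim E$.
* A tame set of dimension at most $e$ is locally an $e$-dimensional $C^1$ manifold outside a tame subset of dimension less than $e$.
* The critical values of a tame $C^1$ map into a $d$-dimensional manifold form a set of dimension less than $d$.

We also need the theorem on Hausdorff limits, in the form proved by Lion and Speissegger [7]: *a tame family of non-empty compact subsets of a bounded set, indexed by a set of dimension $d$, is contained in a tame family of compact sets that is indexed by a compact set of dimension at most $d$ and is continuous in the Hausdorff metric.*

Given any tame family of subsets $Z$ of $\mathbb R^n$, apply this theorem to the sets $\operatorname{cl}Z\cup\{\infty\}$, placed on a sphere by stereographic projection. Keep the members that lie on the sphere. We obtain a tame family $(Z_b)_{b\in B}$ in $\mathbb R^n$, which we call a *completion*. It contains the closures of the original sets, and $B$ is compact and of no larger dimension than the original index set. If $b_\nu\to b$, then every point lying in infinitely many $Z_{b_\nu}$ lies in $Z_b$, and every point of $Z_b$ is a limit of points of the $Z_{b_\nu}$.

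This has the following consequence.

(∗) *In a completion, suppose that $b_{\nu,i}\to b_i$ for $i=1,\ldots,P$, that $q_\nu\to q$, and that $\bigcup_iZ_{b_{\nu,i}}$ $j$-fits $q_\nu$ with witnesses $H_\nu,V_\nu$. Then, along a subsequence, $H_\nu\to H$ and $V_\nu\to V$, and $\bigcup_iZ_{b_i}$ $j$-fits $q$ with witnesses $H,V$.*

Indeed, the $H_\nu$ are bounded because $|H_\nu|\le Kq_\nu$, and the Grassmannian is compact. The two inclusions pass to the limit by the two continuity properties.

**Lemma 4** *Let $K\ge1$, let $\Gamma\subseteq\mathbb R^n$ be any non-empty open cone, and let $P$ be a positive integer. Let $(Z_b)_{b\in B}$ be a tame family of subsets of $\mathbb R^n$. If every positive definite form is $j$-fitted by a union of $P$ members of the family, then*

$$\dim B\ge j(j+1)/2 .$$

*Proof.* We use induction on $j$, for all $n$ and $\Gamma$. For $j=0$ the claim is only that $B$ is non-empty. Let $j\ge1$; the hypothesis implies $j\le n$. Pass to a completion and put $d:=\dim B$. We will make the form degenerate along a generic direction and show that this uses up $j$ dimensions of $B$.

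Choose coordinates so that $\Pi:=\{x:x\cdot e_1=1\}$ meets $\Gamma$, and let $\Pi_0:=\{x:x\cdot e_1=0\}$.

*Step 1: each set has few degenerate directions.* Let $U_b$ be the set of $u\in\Pi$ such that

1. $Z_b$ contains a half-line with direction $u$, and
2. $Z_b\subseteq\{H\le K\}$ for some quadratic form $H$ that is invariant under translation along $u$ and positive definite on some subspace of dimension $j-1$.

Take $u\in U_b$ and any such $H$. For $v\in U_b$, the form $H$ is bounded above on a half-line with direction $v$, so $H(v-u)=H(v)\le0$. Therefore, if $U_b$ is a $C^1$ manifold near $u$ with tangent space $E\subseteq\Pi_0$, then

$$H\le0\quad\text{on }E\oplus\mathbb Ru. \tag{9}$$

This forces $\dim E+1\le n-(j-1)$. Hence $\dim U_b\le n-j$ for every $b$.

*Step 2: choice of a direction.* The tame set $\mathcal U:=\{(b,u):u\in U_b\}$ has dimension at most $d+n-j$. Call $(b,u)\in\mathcal U$ *regular* if $B$ is a $d$-dimensional $C^1$ manifold near $b$, $\mathcal U$ is a $(d+n-j)$-dimensional $C^1$ manifold near $(b,u)$, and the projection $\mathcal U\to B$ is a submersion at $(b,u)$.

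The points violating the second condition form a set of dimension less than $d+n-j$. The other irregular points lie over a subset of $B$ of dimension less than $d$. By Step 1, all irregular points thus lie in a tame set $\mathcal S\subseteq\mathcal U$ with $\dim\mathcal S\le d+n-j-1$. Since $\dim(\Gamma\cap\Pi)=n-1$, we can fix $u\in\Gamma\cap\Pi$ such that

$$\tilde B:=\{b:(b,u)\in\mathcal S\}\quad\text{satisfies}\quad\dim\tilde B\le d-j. \tag{10}$$

Define the tame family

$$\tilde Z_b:=\{z\in\Pi_0:z+\lambda u\in Z_b\text{ for all large }\lambda\}.$$

We claim that $(\tilde Z_b)_{b\in\tilde B}$ satisfies the hypothesis of the lemma in the space $\Pi_0$, with $j-1$ in place of $j$ and all of $\Pi_0$ as the cone. By induction and (10), this gives $d-j\ge j(j-1)/2$, as required.

*Step 3: degeneration.* Let $\tilde q$ be a positive definite form on $\Pi_0$. For $z\in\Pi_0$ and $\nu=1,2,\ldots$ put

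$$q_\nu(z+\lambda u):=\tilde q(z)+\lambda^2/\nu,\qquad q(z+\lambda u):=\tilde q(z).$$

Each $q_\nu$ is $j$-fitted by some $\bigcup_iZ_{b_{\nu,i}}$, with witnesses $H_\nu,V_\nu$. By compactness and (∗), we may assume that $b_{\nu,i}\to b_i$, $H_\nu\to H$ and $V_\nu\to V$, and that $\bigcup_iZ_{b_i}$ $j$-fits $q$ with witnesses $H,V$.

Since $|H|\le Kq$, the polynomial $\lambda\mapsto H(z+\lambda u)$ is bounded. So $H$ is invariant under translation along $u$, and $H\le K$ on each $\tilde Z_{b_i}$. Also $H\ge\tilde q$ on $V\cap\Pi_0$, which has dimension at least $j-1$.

If $\tilde q(z)<1$, then for all large $\lambda$ the point $z+\lambda u$ lies in $\Gamma\cap\{q<1\}$, and hence in $\bigcup_iZ_{b_i}$. By tameness it eventually stays in one $Z_{b_i}$, so $z\in\tilde Z_{b_i}$. Thus $\bigcup_i\tilde Z_{b_i}$ $(j-1)$-fits $\tilde q$.

This union contains 0, and its empty members can be replaced by copies of a non-empty one. It remains to show that $b_i\in\tilde B$ whenever $\tilde Z_{b_i}\ne\emptyset$.

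*Step 4: the limits are irregular.* If $\tilde Z_{b_i}\ne\emptyset$, then $(b_i,u)\in\mathcal U$, and the form $H$ of Step 3 satisfies condition 2. Suppose that this point is regular. Near it, $\mathcal U$ is then parametrized as $(b,\varphi(b,\zeta))$, where $\zeta\in\mathbb R^{n-j}$, $\varphi$ is $C^1$, and $\varphi(b_i,0)=u$. The derivative $\partial_\zeta\varphi(b_i,0)$ maps $\mathbb R^{n-j}$ isomorphically onto the tangent space $E$ of $U_{b_i}$ at $u$.

The subspaces $V$ and $E\oplus\mathbb Ru$ have dimensions $j$ and $n-j+1$, so their intersection is non-zero. For $z+\lambda u$ in the intersection, (9) gives $0\ge H(z+\lambda u)\ge\tilde q(z)$, so $z=0$. Hence $u\in V$ and $V\cap E=\{0\}$.

Write $V_\nu=\ker\Lambda_\nu$ and $V=\ker\Lambda$, where $\Lambda_\nu\to\Lambda$ are linear maps onto $\mathbb R^{n-j}$. We have just shown that $\Lambda\varphi(b_i,0)=0$ and that $\Lambda\,\partial_\zeta\varphi(b_i,0)$ is invertible. By the implicit function theorem, the equation $\Lambda_\nu\varphi(b_{\nu,i},\zeta)=0$ has a solution for large $\nu$. (For $j=n$ there is no equation to solve.) So there is a point $v\in V_\nu\cap U_{b_{\nu,i}}$.

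As $v\in V_\nu$ and $v\ne0$, we have $H_\nu(v)\ge q_\nu(v)>0$. As $Z_{b_{\nu,i}}\subseteq\{H_\nu\le K\}$ contains a half-line with direction $v$, we have $H_\nu(v)\le0$. This contradiction shows that $(b_i,u)\in\mathcal S$, that is, $b_i\in\tilde B$. ∎

### E Proofs of Theorems 2 and 3

Since $\delta$ can be taken arbitrarily small, Lemma 3 reduces (3) to finding a blind spot for each $\delta$. If $k=n$, no set $(k+1)$-fits any form, so every pair is a blind spot. Assume from now on that $k<n$.

*Theorem 2.* Let $(Z_b)_{b\in B}$ be a completion of the tame family $\lambda Z(r_\theta)$, $\theta\in\Theta$, $0<\lambda\le1$. Choose a tame function $b(\theta,\lambda)$ with $Z_{b(\theta,\lambda)}=\operatorname{cl}(\lambda Z(r_\theta))$. The set

$$\mathcal E:=\{(\omega(r_\theta),\lambda,b(\theta,\lambda)):\theta\in\Theta,\ 0<\lambda\le1\}$$

has dimension at most $m+1$. The part of $\operatorname{cl}\mathcal E$ with $\lambda=0$ is disjoint from $\mathcal E$, so it has dimension at most $m$. Since $\dim W=n$, there is $w_0\in W$ for which

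$$B_0:=\{b:(w_0,0,b)\in\operatorname{cl}\mathcal E\}$$

has dimension at most $m-n<(k+1)(k+2)/2$. By Lemma 4 with $P=1$, some positive definite form $q(x)=x'\Sigma^{-1}x$ is not $(k+1)$-fitted by any $Z_b$ with $b\in B_0$.

Suppose that $(w_0,\Sigma)$ is not a blind spot. Then there are $\theta_\nu$ and $\lambda_\nu\to0$ such that $\omega(r_{\theta_\nu})\to w_0$ and $\lambda_\nu Z(r_{\theta_\nu})$ $(k+1)$-fits $q$. A subsequence of $b(\theta_\nu,\lambda_\nu)$ converges to some $b\in B_0$. By (∗), $Z_b$ $(k+1)$-fits $q$, a contradiction.

If $m<n$, the closure of $\{\omega(r):r\in\mathcal R\}$ has dimension less than $n$, so it misses some $w_0\in W$. Nature draws $x_t$ uniformly from $\{\delta e_1,\ldots,\delta e_n\}$ and sets $y_t:=w_0\cdot x_t$. Then $L_T(w_0)=0$, while Learner's expected loss at trial $t$ is $\delta^2\,\mathbf E\|\omega(r_t)-w_0\|^2/n$, which is bounded away from 0. ∎

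*Theorem 3.* A path from the root to a leaf in a tree of depth at most $s$ is described by one of finitely many patterns of instructions and comparison outcomes, together with at most $s$ real constants. For each pattern, both the condition that an input follows the path and the value output are semialgebraic in the input and the constants.

Split $D$ according to the pair of paths followed by $x$ and $\delta x$, and split $\Gamma$ accordingly. Each set $\lambda Z(r)$ is then a union of at most $4^s$ pieces. Each piece is determined by two patterns, at most $2s$ constants, and $\lambda$. So all the pieces, for all $r\in\mathcal R$ and $\lambda>0$, belong to one semialgebraic family whose index set has dimension at most $2s+1$.

The assumption $4s<k(k+3)$ means that $2s+1<(k+1)(k+2)/2$. By Lemma 4 with $P=4^s$, some positive definite form $x'\Sigma^{-1}x$ is not $(k+1)$-fitted by any $\lambda Z(r)$. Then $(w_0,\Sigma)$ is a blind spot for every $w_0\in W$. ∎
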